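\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\xx}{\mathsf{x}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}

\title{What an Unconstrained Critic Can See}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher GAN places no bound on the weights of its critic. Its loss is observed to behave like the Wasserstein distance, yet at full capacity it is the Chi-squared distance, which saturates on data lying on a manifold. We determine which behavior a neural critic has. Consider fixed architectures of any size and depth, built from arithmetic, comparisons, $\exp$ and $\log$, with arbitrary real weights. We prove that all the resulting losses are weakly continuous at a distribution if and only if it gives no mass to any hypersurface with a closed form equation. We then prove that this condition holds for almost every fully connected sigmoid or $\tanh$ generator whose last hidden layer is wider than its output, and we find the exact condition on the widths. For these generators a continuous loss requires no Lipschitz constraint. The same results give an unconditional impossibility theorem. On a family of generators with \emph{three neurons}, no critic architecture approximates the Chi-squared distance within any constant factor. Related statements hold for Wasserstein critics, energy based models and denoisers. The proofs use transseries and the Ax--Schanuel theorem.
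\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \cite{gan} fits a generator by minimizing a distance that is measured by a second network, the critic. A standard explanation of its instability starts from the fact that generated distributions live on low dimensional manifolds. Two such distributions can be perfectly discriminated however close they are, so the Jensen--Shannon divergence and its relatives are discontinuous at the solution \cite{ab}. Wasserstein GAN \cite{wgan} restores continuity with a Lipschitz constraint, enforced by weight clipping or by a gradient penalty \cite{gp}. Later analyses of weak convergence for neural distances also rely on compact or Lipschitz classes of critics \cite{lbc,zhang}.

Mroueh and Sercu \cite{fisher} proposed to normalize only the second moment of the critic. They report a loss that is stable and tracks sample quality, as in Wasserstein GAN. They also prove that their Fisher Integral Probability Metric (IPM) equals the Chi-squared distance $\chi_2$ times a cosine, which measures how well the architecture approximates the optimal critic. On manifold data these two properties are in conflict. If the cosine stays away from zero, the loss is discontinuous. If the loss is continuous, the cosine tends to zero. Which one holds for a neural network with unconstrained weights?

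This is also the question of how large a critic must be to control a strong distance on a given family of generators. Bai, Ma and Risteski \cite{bmr} construct suitable critics for layerwise invertible generators, and treat injective ones through a smoothed distance. In the other direction, a critic can be fooled by a generator larger than itself \cite{arora}, and by a polynomially smaller one under a cryptographic assumption \cite{cllm}. These results leave open whether every generator architecture has \emph{some} adequate critic architecture, of whatever size.

Our contributions are the following.
\begin{enumerate}
\item We show in Theorem \ref{th:limit} that limits of decision boundaries of a fixed network satisfy closed form equations, however the weights diverge. This yields in Theorem \ref{th:cont} an exact description of the distributions at which every neural Fisher IPM is weakly continuous. We call them \emph{invisible}.
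\item We show in Theorem \ref{th:gen} that one wide smooth layer makes a generic generator invisible. Theorem \ref{th:width} classifies fully connected generators by their widths. On the invisible side, continuity and metrization of weak convergence hold with no constraint on the critic.
\item We deduce in Section \ref{sec:cons} that a three neuron generator has no adequate critic architecture for $\chi_2$ (Table \ref{tab}). After adding small noise, no fixed architecture approximates its density or learns to denoise it.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Results on generators that fool critics.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Generator size & Critic weights & Assumption & Scale of the discrepancy\\
\midrule
Arora et al.\ \cite{arora} & larger than critic & bounded & none & macroscopic\\
Chen et al.\ \cite{cllm} & polynomially smaller & bounded & cryptographic & macroscopic\\
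This paper & three neurons & arbitrary & none & microscopic\\
\bottomrule
\end{tabular}
\end{table}

Uniformity in weak convergence over classes of sets is a classical subject \cite{rao,bt}. For ReLU critics it reduces to the mass of hyperplanes. The difficulty here is that the critic may use all the operations of the generator, may be much larger, and may send its weights to infinity at unrelated rates. O-minimality bounds the sample complexity of such networks \cite{ms93,kratsios}, but it cannot separate them from generators, whose images are definable in the same structure. That definable sets need not have quantifier free descriptions goes back to an example of Osgood, see \cite{tarski}. The closest antecedent of our method is the solution of Hardy's problem on inverse functions \cite{shackell,dmm97,kk}, which combines asymptotic expansions with a theorem of Liouville type \cite{rosenlicht}. We borrow that strategy and apply it to implicit equations in several variables.

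\section{Fisher IPM with Unconstrained Networks}

\subsection{Networks and distances}

\textbf{Networks.} A \emph{network} $N(w,x)$ is a finite straight line program with input $x\in\R^d$ and weights $w\in\R^W$. Each gate applies to inputs, weights, the constant $1$ or earlier gates one of the operations
\[
+,\quad -,\quad \times,\quad a\mapsto 1/a,\quad \exp,\quad \log,\quad \sign .
\]
We set $1/0=0$, and $\log a=0$ for $a\le0$. Other constants are treated as weights. This covers dense, convolutional and residual layers, ReLU, sigmoid, $\tanh$, softplus and SiLU units, max pooling, layer normalization and softmax attention. The architecture $N$ is fixed, and $w$ ranges over all of $\R^W$.

\textbf{Distances.} Write $Pf=\int f\,dP$, and let $\clip_T$ be the projection of $\R$ onto $[-T,T]$. The Fisher IPM of $N$ is
\[
d_N(P,Q)=\sup_{\substack{f=\clip_T N(w,\cdot)\\ w\in\R^W,\ T>0}}\frac{|Pf-Qf|}{\sqrt{\frac12Pf^2+\frac12Qf^2}},\qquad \frac00=0 .
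\]
The free threshold $T$ avoids integrability conditions and loses no capacity: letting $T\to\infty$ recovers the quotient of every square integrable $N(w,\cdot)$. By \cite[Theorems 1 and 2]{fisher},
\[
d_N(P,Q)\le\chi_2(P,Q)=\Big(\int\frac{(dP-dQ)^2}{(dP+dQ)/2}\Big)^{1/2}\le2,
\]
and $d_N/\chi_2$ is the best cosine between a critic of the class and the optimal critic. Mutually singular distributions have $\chi_2=2$. We also use the discrepancy over level sets,
\[
D_N(P,Q)=\sup_{w,t}\big|P\{N(w,\cdot)>t\}-Q\{N(w,\cdot)>t\}\big| .
\]
We write $Q_n\Rightarrow P$ for weak convergence. We denote by $P_\sigma$ the law of $X+\sigma\xi$, where $X\sim P$ and $\xi\sim\mathcal N(0,I_d)$ are independent.

\textbf{Margins.} Let $S_N(w,t,\sigma)$ be the set of $x$ for which there is an $x'$ with $|x'-x|\le\sigma$ such that exactly one of $N(w,x)$ and $N(w,x')$ exceeds $t$. Put
\[
\mu_N(P,\sigma)=\sup_{w,t}P\big(S_N(w,t,\sigma)\big).
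\]
This is the largest mass that the architecture can place within distance $\sigma$ of a decision boundary.

\subsection{Invisible distributions}

A function on an open ball $B$ is \emph{elementary} if it is computed, with fixed real weights, by a network without sign gates in which, throughout $B$, every reciprocal has a nonzero argument and every logarithm a positive one. Such a function is real analytic. If it is not identically zero, its zero set in $B$ is an \emph{elementary hypersurface}. A distribution $P$ on $\R^d$ is \emph{invisible} if it gives mass zero to every elementary hypersurface, and \emph{visible} otherwise.

Distributions with a density are invisible. Distributions on a hyperplane, a sphere or the graph of an elementary function are visible. A generator describes its manifold by a closed form \emph{parametrization}, whereas visibility asks for a closed form \emph{equation}. Throughout, the latent variable $z\in\R^k$ is standard Gaussian.

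\section{Theory}

We begin with what diverging weights can achieve. They can produce limits such as derivatives from finite differences, and hard maxima from soft ones. The first theorem shows that no limit of this kind leads outside closed form. Proofs are in the supplementary material.

\begin{theorem}[Limits of decision boundaries]\label{th:limit}
Let $N$ be a network, $C\subset\R^d$ a closed cube, $(w_n,t_n)$ any sequence, and $\sigma_n\to0$. If the closures of the nonempty sets $C\cap S_N(w_n,t_n,\sigma_n)$ converge to a compact set $Y$ in the Hausdorff metric, then $Y$ is contained in a countable union of elementary hypersurfaces. Consequently $\mu_N(P,\sigma)\to0$ as $\sigma\to0$, for every invisible $P$.
\end{theorem}

\begin{theorem}[Continuity without constraints]\label{th:cont}
For a distribution $P$ on $\R^d$ the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ is invisible.
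\item[(b)] $D_N(P,Q_n)\to0$ for every network $N$ and every sequence $Q_n\Rightarrow P$.
\item[(c)] $\sup_R|d_N(R,Q_n)-d_N(R,P)|\to0$ for every network $N$ and every sequence $Q_n\Rightarrow P$, where $R$ ranges over all distributions.
\item[(d)] $d_N(P,P_\sigma)\to0$ as $\sigma\to0$, for every network $N$.
\end{enumerate}
If they hold and $N$ can realize all affine functions, then $d_N(P,Q_n)\to0$ if and only if $Q_n\Rightarrow P$.
\end{theorem}

It remains to decide whether neural generators are invisible. One might expect a large critic to recover an equation for the image of a small generator. Elimination theory provides one when the generator is polynomial. For the usual smooth activations there is typically none.

\begin{theorem}[One wide smooth layer makes a generator invisible]\label{th:gen}
Let $y:\R^k\to\R^n$ be computed by networks with fixed weights, and suppose that $y$ is not constant on any ball. Let $\varphi$ be the sigmoid, $\tanh$ or SiLU, applied coordinatewise. For $m>d$ consider
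\[
g(z)=A\,\varphi\big(Vy(z)+\beta\big)+b,\qquad V\in\R^{m\times n},\quad A\in\R^{d\times m}.
\]
For almost every $V$, the law of $g(z)$ is invisible for all $\beta,b$ and every $A$ that has rank $d$ after deletion of any one column. The law of the plane curve
\begin{equation}\label{eq:three}
g(z)=\big(\tanh z-\tanh(\sqrt3z),\ \tanh(\sqrt2z)-\tanh(\sqrt3z)\big),\qquad z\in\R,
\end{equation}
is also invisible.
\end{theorem}

For fully connected generators this gives a complete classification.

\begin{theorem}[The width threshold]\label{th:width}
Consider fully connected sigmoid or $\tanh$ generators $g_\theta$ with latent dimension $n_0=k<d$, hidden widths $n_1,\dots,n_L$ and an affine output in $\R^d$. Let $Q_\theta$ be the law of $g_\theta(z)$, and let $j$ be the largest index with $n_j\ne d$.
\begin{enumerate}
\item If $n_j<d$, then $Q_\theta$ is visible for almost every $\theta$.
\item If $n_j>d$, then $Q_\theta$ is invisible for almost every $\theta$. Moreover, for each network $N$ there is an open set $\Theta_N$ of full measure on which $\theta\mapsto d_N(R,Q_\theta)$ is continuous, simultaneously for all data distributions $R$.
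\end{enumerate}
\end{theorem}

The set $\Theta_N$ does not depend on $R$. In particular, if $R=Q_{\theta^*}$ with $\theta^*\in\Theta_N$, the loss is continuous at the solution $\theta^*$, which is exactly where $\chi_2$ jumps. Since $\Theta_N$ is open, this survives sufficiently fine rounding of the generator's weights.

\begin{remark}
The hypotheses matter. If $\sqrt2$ and $\sqrt3$ are replaced by rational numbers, the curve \eqref{eq:three} is algebraic, hence visible. Piecewise linear generators with $k<d$ are visible, also after a final $\tanh$, and this includes the DCGAN generators used in \cite{fisher}. Periodic gates must be excluded from the critic, since a fixed architecture with $\sin$ and $\arcsin$ gates approximates every continuous function on a cube \cite{yarotsky}.
\end{remark}

\section{Consequences for Generative Models}\label{sec:cons}

Continuity has a price: a critic cannot tell an invisible manifold from a thin neighborhood of it. Below, $W_1$ is the Wasserstein distance and $\mathrm{TV}\in[0,1]$ the total variation distance.

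\begin{theorem}[A fixed generator defeats every architecture]\label{th:cons}
Let $P$ be an invisible law of a network generator with $k<d$, for example \eqref{eq:three}. Let $N$ be any network, and let $\sigma\to0$.
\begin{enumerate}
\item \textbf{Fisher critics.} We have $\chi_2(P,P_\sigma)=2$, but $d_N(P,P_\sigma)\to0$. The same holds with $P_\sigma$ replaced by a suitable sequence of translates of $P$.
\item \textbf{Wasserstein critics.} There is a $c>0$ with $W_1(P,P_\sigma)\ge c\sigma$, but
\[
\sup\big\{|\E[N(w,X+\sigma\xi)-N(w,X)]|:\ N(w,\cdot)\text{ is $1$-Lipschitz}\big\}=o(\sigma).
\]
\item \textbf{Explicit densities.} We have $\inf_q\mathrm{TV}(P_\sigma,q)\to1$, where $q$ ranges over the probability densities proportional to some $N(w,\cdot)\ge0$, assuming there is one.
\item \textbf{Denoisers.} We have $\inf_{w_1,\dots,w_d}\sum_i\E\big(\xi_i-N(w_i,X+\sigma\xi)\big)^2\to d$, the loss of the zero predictor. Over all measurable predictors the lower limit is smaller than $d$.
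\end{enumerate}
\end{theorem}

\textbf{No adequate critic.} A translate of $P$ is obtained by changing the output bias. Hence, over pairs of three neuron generators, the infimum of the cosine in \cite[Theorem 2]{fisher} is zero for every critic architecture. There is no inequality $\chi_2\le\psi(d_N)$ on this family with $\psi(0+)=0$, nor one for total variation or Jensen--Shannon. Part 2 excludes a linear comparison with $W_1$ once the generator may add output noise. It does not exclude the weaker, power law comparisons also considered in \cite{bmr}.

\textbf{Implicit and explicit models.} The law $P_\sigma$ is sampled exactly by a network whose size does not depend on $\sigma$. By part 3, an energy based model of fixed size, or a flow whose density is computed by a fixed network, has vanishing overlap with it.

\textbf{Minibatches and inner optimization.} A bounded critic that reads a fixed number of samples jointly does no better. Replace the samples one at a time and regard the others as weights, so that Theorem \ref{th:cont}(b) applies to each replacement. On the other hand, the test $\inf_z|g(z)-x|=0$ separates $P$ from $P_\sigma$ perfectly. What a feedforward critic lacks is the ability to solve for the latent variable.

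\section{Conclusion}

Whether unconstrained neural critics give a weakly continuous loss is decided by the existence of a closed form equation for the data. For generic smooth generators with a wide last hidden layer there is no such equation. The Fisher IPM is then continuous, and for the same reason it cannot approximate $\chi_2$.

Our results concern exact real arithmetic and a fixed architecture, and they give no rate in $\sigma$. They show that the required size is unbounded, not that it grows quickly. Newton's method suggests that for a fixed generator a size of order $\log\log(1/\sigma)$ is enough. We do not treat gates such as the Gaussian distribution function, and we make no claim about the convergence of gradient training.

\newpage
\begin{center}\large\textbf{Supplementary Material}\end{center}
\appendix

\section{Published Results Used in the Proofs}

\emph{Definable} means first order definable, with real parameters, in $\R_{\exp}=(\R,<,+,\cdot,\exp)$. Every network is definable jointly in $(w,x)$.

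\textbf{(F1) O-minimality} \cite{wilkie,tame}. Definable sets are Borel. A definable subset of $\R^d$ either contains a ball or has Lebesgue null closure. A definable image of $\R^k$ in $\R^d$ is null if $k<d$. In a definable family of subsets of $\R$, the number of connected components is bounded.

\textbf{(F2) Hausdorff limits} \cite{marker,ls}. A Hausdorff limit of nonempty compact members of a definable family is definable.

\textbf{(F3) The Ax--Schanuel theorem} \cite[Theorem 3]{ax}. Let $h_1,\dots,h_r$, $r\ge1$, be real analytic functions on an interval, linearly independent over $\Q$ modulo constants. Then
\[
\td\R(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})\ge r+1 .
\]
Transcendence degrees are over $\R$ unless another base is indicated.

\textbf{(F4) Hahn series} \cite{neumann}. For an ordered field $C$ and an ordered multiplicative abelian group $G$, let $C((G))$ consist of the formal sums $\sum_{\mathfrak m\in G}c_{\mathfrak m}\mathfrak m$ whose support is \emph{well based}, that is, contains no infinite strictly increasing sequence. This is an ordered field, and a series has the sign of the coefficient of its largest monomial. A family of series is \emph{summable} if the union of its supports is well based and each monomial occurs in finitely many members.

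Let $\delta_1,\dots,\delta_d$ have supports $<1$. If the $c_\alpha$, $\alpha\in\mathbb N^d$, have supports in one well based set $S$, then $(c_\alpha\delta^\alpha)$ is summable. The substitution $\sum c_\alpha Y^\alpha\mapsto\sum c_\alpha\delta^\alpha$ respects sums and products. When $S\le1$ and $c_0=0$, it also respects composition with the power series $\Exp(u)=\sum_iu^i/i!$.

\textbf{(F5) Transseries} \cite{dmm97,dmm01}. Call a subfield $\F\subset\R$ \emph{closed} if it is closed under $\exp$ and under $\log$ of positive elements. Put $\K_{-1}(\F)=\F$ and $G_0=\{\xx^r:r\in\R\}$, where $\xx>1$ is a formal variable. Recursively define
\[
\K_n(\F)=\K_{n-1}(\F)((G_n))=\Ab_n(\F)\oplus\Ob_n(\F),\qquad \Ob_n(\F)=\K_{n-1}(\F)\oplus\Ib_n(\F).
\]
Here $\Ab_n$ and $\Ib_n$ consist of the series with support $>1$ and $<1$ in $G_n$, and $G_{n+1}=\{e^a:a\in\Ab_n(\F)\}$ is a multiplicative copy of the ordered additive group $\Ab_n(\F)$. The exponential $\Ob_n(\F)\to\K_n(\F)$ is given by
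\begin{align*}
\exp(r+\varepsilon)&=e^r\Exp(\varepsilon) &&(r\in\F,\ \varepsilon\in\Ib_0),\\
\exp(a+b+\varepsilon)&=\exp(b)\,e^a\Exp(\varepsilon) &&(a\in\Ab_{n-1},\ b\in\Ob_{n-1},\ \varepsilon\in\Ib_n,\ n\ge1).
\end{align*}
Since $\K_{n-1}\subset\Ob_n$, this defines $\exp$ on $\K(\F)=\bigcup_n\K_n(\F)$. We omit $\F$ when $\F=\R$, and we regard $\K(\F)$ as a subfield of $\K$.

The theorem we use is the following. The field $\T$ of logarithmic-exponential series is an elementary extension of $\R_{\exp}$: the two satisfy the same first order sentences with real parameters. Moreover $\T$ is the union of a chain $\T_0\subset\T_1\subset\cdots$, where each $\T_j$ is isomorphic to $\K$ as an ordered exponential field, by an isomorphism fixing $\R$. We fix these isomorphisms.

\section{Limits of Decision Boundaries}

The plan is to replace a diverging sequence of weights by a single weight vector in $\T$. At a point lying on no relevant elementary hypersurface, an infinitesimal displacement of the input extends to an embedding of ordered exponential fields that fixes the weights. Such an embedding cannot change the sign of any gate.

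\begin{lemma}\label{lem:basic}
(i) Every element of $\K$ lies in $\K(\F)$ for some countable closed $\F$. (ii) If $\F$ is closed, $u\in\K$ and $\exp u\in\K(\F)$, then $u\in\K(\F)$.
\end{lemma}

\begin{proof}
(i) Countability of supports is known, and we recall the argument. Call an ordered set \emph{short} if every monotone $\omega_1$-sequence in it is eventually constant. The real line is short, and well based subsets of a short set are countable.

Suppose that $C$ and $G$ are short, and that $(f_\nu)_{\nu<\omega_1}$ is monotone in $C((G))$ and not eventually constant. We show by induction on $\gamma<\omega_1$ that, for large $\nu$, the first $\gamma$ terms of $f_\nu$ exist and do not depend on $\nu$. Limit stages hold because a countable set of countable ordinals is bounded in $\omega_1$. At a successor stage, let $h$ be the sum of the terms already fixed. Then $f_\nu-h$ is monotone and eventually nonzero of one sign. Its leading monomial is therefore eventually monotone, hence eventually constant, and then the same holds for its leading coefficient. The monomials obtained form a strictly decreasing $\omega_1$-sequence in $G$, a contradiction. So $C((G))$ is short.

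It follows that all $\K_n$ and $G_n$ are short. An element of $\K_0$ has countably many real coefficients, and an element $\sum c_ae^a$ of $\K_n$ involves countably many $c_a,a\in\K_{n-1}$. Induction on $n$ proves (i).

(ii) A positive element of $\K_n(\F)$ has the form $c\,\mathfrak m(1+\varepsilon)$, with $c\in\K_{n-1}(\F)$ positive, $\mathfrak m$ a monomial and $\varepsilon\in\Ib_n(\F)$. The factor $1+\varepsilon$ has a logarithm in $\Ib_n(\F)$, given by the usual series, and $\mathfrak m$ has one in $\K(\F)$ if $n\ge1$. Descending on $n$ gives $\exp u=\xx^r\exp u'$ with $u'\in\K(\F)$ and $r\in\R$. Put $v=u-u'$, so that $\exp v=\xx^r$.

By the decomposition in (F5), either $|v|$ is bounded by a real number, or $|v|>\xx^s$ for some real $s>0$. In the second case $\exp|v|\ge|v|^i/i!$ for all $i$, so $\exp|v|$ exceeds every power of $\xx$, which is impossible. In the first case $\xx^{\pm r}$ are both bounded by real numbers. Hence $r=0$ and $u=u'$.
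\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $N$ be a network and $w\in\T^W$. There is a countable union $Z\subset\R^d$ of elementary hypersurfaces such that
\[
\sign N(w,p+\delta)=\sign N(w,p)
\]
for every $p\in\R^d\setminus Z$ and every $\delta\in\T^d$ with infinitesimal coordinates.
\end{lemma}

\begin{proof}
\textbf{The exceptional set.} By Lemma \ref{lem:basic}(i), choose a countable closed field $\F_0$ such that, for every $j$ with $w\in\T_j^W$, the image of $w$ in $\K^W$ lies in $\K(\F_0)^W$. Let $Z$ be the union of the elementary hypersurfaces defined with weights in $\F_0$ on balls with rational center and radius. There are countably many. Fix $p\notin Z$ and an infinitesimal $\delta$.

Consider the ring of germs at $p$ of elementary functions with weights in $\F_0$. It is closed under partial derivatives, under $\exp$, under reciprocals of germs that do not vanish at $p$, and under logarithms of germs that are positive at $p$. Since $p\notin Z$, no nonzero germ vanishes at $p$. Evaluation at $p$ is therefore an isomorphism onto a closed subfield $\F\subset\R$, which contains $\F_0$ and $p_1,\dots,p_d$. Transporting the partial derivatives gives commuting derivations $\partial_1,\dots,\partial_d$ of $\F$ with
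\[
\partial_i\F_0=0,\qquad \partial_ip_l=\mathbf 1_{i=l},\qquad \partial_ie^c=e^c\,\partial_ic .
\]

Choose $j$ so that $\T_j$ contains $w$, $\delta$ and all the gate values of $N$ at $(w,p)$, and identify $\T_j$ with $\K$. By induction over the gates, using Lemma \ref{lem:basic}(ii) for logarithms, these values lie in $\K(\F)$. Choose $M$ so that they lie in $\K_{M-1}(\F)$, $w\in\K_{M-1}(\F_0)^W$ and $\delta\in\K_M^d$. As $\delta$ is infinitesimal, the decomposition in (F5) gives
\[
\delta=\delta_{(0)}+\dots+\delta_{(M)},\qquad\delta_{(n)}\in\Ib_n^d .
\]

\textbf{Extending the derivations.} Let $\partial_i$ act on $\K_0(\F)$ coefficientwise, and on $\K_n(\F)$, $n\ge1$, by
\[
\partial_i\sum_ac_ae^a=\sum_a(\partial_ic_a+c_a\partial_ia)\,e^a .
\]
Both $c_a$ and $a$ belong to the coefficient field $\K_{n-1}(\F)$. So this is well defined, it does not enlarge the support in $G_n$, and it commutes with sums of summable families. By induction the $\partial_i$ are commuting derivations that vanish on $\K_n(\F_0)$. They satisfy $\partial_i\exp b=\exp(b)\,\partial_ib$ for $b\in\Ob_n(\F)$, since this holds for each factor in the definition of $\exp$.

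\textbf{Constructing the displacement.} For $0\le n\le M$ we construct an embedding of ordered fields $\tau_n:\K_n(\F)\to\K_n$ with the following properties.
\begin{enumerate}
\item[(1)] It preserves whether the leading monomial in $G_n$ is $>1$, $=1$ or $<1$.
\item[(2)] It commutes with $\exp$ on $\Ob_n(\F)$.
\item[(3)] It fixes $\K_n(\F_0)$ pointwise.
\item[(4)] $\tau_n(p)=p+\delta_{(0)}+\dots+\delta_{(n)}$.
\end{enumerate}

We first define an embedding $\rho_n$ satisfying (1)--(3). For $n=0$ take the inclusion. For $n\ge1$ set
\[
\rho_n\Big(\sum_ac_ae^a\Big)=\sum_a\tau_{n-1}(c_a)\,\exp(\tau_{n-1}a).
\]
To see that this makes sense, write $\tau_{n-1}a=a'+b_a$ with $a'\in\Ab_{n-1}$ and $b_a\in\Ob_{n-1}$. By (1) for $\tau_{n-1}$, the additive map $a\mapsto a'$ is strictly increasing on $\Ab_{n-1}(\F)$. Also $\exp(\tau_{n-1}a)=\exp(b_a)e^{a'}$, where $\exp(b_a)$ is a positive element of the coefficient field $\K_{n-1}$. The sum is thus a Hahn series, with one term for each term of the original series.

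Since $a\mapsto\exp(\tau_{n-1}a)$ turns sums into products, $\rho_n$ is an embedding of ordered fields. It extends $\tau_{n-1}$, commutes with sums of summable families, and satisfies (1) and (3). For $a\in\Ab_{n-1}(\F)$, $b\in\Ob_{n-1}(\F)$ and $\varepsilon\in\Ib_n(\F)$,
\[
\rho_n\exp(a+b+\varepsilon)=\exp(\tau_{n-1}b)\exp(\tau_{n-1}a)\Exp(\rho_n\varepsilon)=\exp\rho_n(a+b+\varepsilon),
\]
which is (2).

Now define
\[
\tau_n(c)=\sum_{\alpha\in\mathbb N^d}\frac{\rho_n(\partial^\alpha c)}{\alpha!}\,\delta_{(n)}^\alpha .
\]
The support of $\rho_n(\partial^\alpha c)$ is contained in that of $\rho_n(c)$, so the family is summable by (F4). By Leibniz's rule, $c\mapsto\mathcal T(c)=\sum_\alpha\partial^\alpha c\,Y^\alpha/\alpha!$ is a ring homomorphism into formal power series. Hence $\tau_n$ is a ring homomorphism. The terms with $\alpha\ne0$ contain only monomials smaller than the leading monomial of $\rho_n(c)$, so $\tau_n(c)$ and $\rho_n(c)$ have the same leading term. Thus $\tau_n$ preserves order and satisfies (1). Properties (3) and (4) follow from $\partial_i\K_n(\F_0)=0$ and $\partial_ip_l=\mathbf 1_{i=l}$.

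For (2), let $b\in\Ob_n(\F)$. We have $\mathcal T(\exp b)=\exp(b)\Exp(\mathcal T(b)-b)$, because both sides have constant term $\exp b$ and solve $\partial U/\partial Y_i=U\,\partial\mathcal T(b)/\partial Y_i$ for all $i$. Apply $\rho_n$ to the coefficients and substitute $Y=\delta_{(n)}$. By (F4),
\[
\tau_n(\exp b)=\exp(\rho_nb)\Exp(\tau_nb-\rho_nb)=\exp(\tau_nb).
\]

\textbf{Conclusion.} The map $\tau_M$ fixes $w$ and sends $p$ to $p+\delta$. It commutes with arithmetic and with $\sign$. All inputs and gate values at $(w,p)$ lie in $\K_{M-1}(\F)\subset\Ob_M(\F)$, so by (2) it also commutes with every $\exp$ and $\log$ gate of this computation. Therefore $N(w,p+\delta)=\tau_M(N(w,p))$, and the two have the same sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
The closures of the sets $C\cap S_N(w,t,\sigma)$ form a definable family, so $Y$ is definable by (F2). Fix $\varepsilon>0$. For large $n$, the ball of radius $\varepsilon$ around any $p\in Y$ contains two points classified differently by the test $N(w_n,\cdot)>t_n$. One of them is classified differently from $p$. Hence
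\begin{equation}\label{eq:sentence}
\forall\varepsilon>0\ \ \exists(w,t):\quad Y\subset S_N(w,t,\varepsilon).
\end{equation}
This is a first order sentence, so it holds in $\T$ by (F5). Take $\varepsilon$ positive and infinitesimal. We obtain $(w,t)\in\T^{W+1}$ such that every real point $p\in Y$ has an infinitesimal displacement that changes the sign of $N(w,\cdot)-t$. Lemma \ref{lem:rigid}, applied to the network $N-t$, gives $Y\subset Z$.

Suppose that $\mu_N(P,\sigma)\not\to0$. Then there are $c>0$, $\sigma_n\to0$ and $(w_n,t_n)$ with $P(S_N(w_n,t_n,\sigma_n))\ge2c$. Choose $C$ with $P(C)\ge1-c$, and pass to a subsequence along which the Hausdorff limit $Y$ exists. Every neighborhood of $Y$ has mass at least $c$, so $P(Y)\ge c$. By the first part $P$ is visible.
\end{proof}

\section{Continuity of the Fisher IPM}

\begin{lemma}\label{lem:fisher}
For all distributions $P,Q,R$ we have $|d_N(R,P)-d_N(R,Q)|\le4D_N(P,Q)^{1/3}$.
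\end{lemma}

\begin{proof}
Put $D=D_N(P,Q)\le1$. Take a critic with nonzero denominator for $(R,P)$, and multiply it by a positive constant to obtain $f$ with $Rf^2+Pf^2=2$. Let $a=|Rf-Pf|\le2$ and $u=\clip_Tf$. Then $u$ is again a positive multiple of a critic in the class. Since $|f-u|\le f^2/(4T)$, we have $|Ru-Pu|\ge a-1/(2T)$. Integration over level sets gives $|Pu-Qu|\le2TD$ and $|Pu^2-Qu^2|\le2T^2D$. Hence
\[
d_N(R,Q)\ge\frac{\big(a-\frac1{2T}-2TD\big)_+}{\sqrt{1+T^2D}}\ge a-\frac1{2T}-2TD-T^2D .
\]
Take $T=D^{-1/3}$, or $T\to\infty$ if $D=0$. Then take the supremum over $f$, and exchange $P$ and $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
For any coupling $(X,X')$ of $P$ and $Q$ and any $r>0$, the definition of the margin gives
\begin{equation}\label{eq:coupling}
D_N(P,Q)\le\mu_N(P,r)+\Pr(|X-X'|>r).
\end{equation}
If $Q_n\Rightarrow P$, Skorokhod's representation provides couplings for which the last term tends to zero for each $r$. With Theorem \ref{th:limit} this proves (a)$\Rightarrow$(b). Lemma \ref{lem:fisher} gives (b)$\Rightarrow$(c), and taking $R=P$ gives (c)$\Rightarrow$(d).

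Suppose that $P(Z)>0$ for an elementary hypersurface $Z$. The indicator of $Z$ is computed by a network, and $P_\sigma(Z)=0$ because $Z$ is Lebesgue null. For this network $d_N(P,P_\sigma)\ge\sqrt{2P(Z)}$ for all $\sigma>0$. This proves (d)$\Rightarrow$(a).

Finally, suppose that $N$ realizes all affine functions and $d_N(P,Q_n)\to0$. Use the critics $\clip_1(\lambda(\langle v,x\rangle-t))$ and let $\lambda\to\infty$. This shows that $(P-Q_n)\sign(\langle v,\cdot\rangle-t)\to0$ for all $v,t$. So all one dimensional projections converge weakly, and $Q_n\Rightarrow P$ by the Cram\'er--Wold theorem. The reverse implication follows from (c).
\end{proof}

\section{Invisible Generators}

Consider an elementary computation on a ball or an interval. Its \emph{exponents} are the arguments of its $\exp$ gates and the values of its $\log$ gates. Let $\Lambda$ be the $\Q$-span of the exponents and the real constants.

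When there is a single input $t$, let $E$ be the field generated over $\R$ by $t$ and all gate values. For $h\in\Lambda$ we have $h\in E$, and a positive integer power of $e^h$ lies in $E$. A gate raises the transcendence degree by at most one, and only when it introduces an exponent outside the span of the earlier exponents and the constants. Together with (F3), this gives
\begin{equation}\label{eq:td}
\td E=1+\dim_\Q(\Lambda/\R).
\end{equation}

\begin{lemma}[No closed form equation]\label{lem:noeq}
Let $x(t)=(x_1(t),\dots,x_d(t))$ be the output of an elementary computation on an interval, with $E$ and $\Lambda$ as above. Assume that
\begin{enumerate}
\item[(i)] $x_1,\dots,x_d$ are algebraically independent over $\R$;
\item[(ii)] for nonconstant $h\in\Lambda$, neither $h$ nor $e^h$ is algebraic over $\R(x)$.
\end{enumerate}
If $F$ is elementary on a ball $B$ containing the curve and $F(x(t))\equiv0$, then $F\equiv0$ on $B$.
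\end{lemma}

\begin{proof}
Let $\mathcal R_i$ be the $\R$-algebra of functions on $B$ generated by the coordinates and the first $i$ gates of $F$. Write $\bar H=H\circ x$ for restriction to the curve. Both $\mathcal R_i$ and its restriction are finitely generated integral domains, since they consist of analytic functions on connected sets. Let $L_i$ be the fraction field of the restriction.

We prove by induction that there are $H_1,\dots,H_\ell$, with $H_j,e^{H_j}\in\mathcal R_i$, such that
\begin{equation}\label{eq:inv}
\bar H_1,\dots,\bar H_\ell\text{ are $\Q$-independent modulo }\Lambda,\qquad\td\mathcal R_i\le d+\ell .
\end{equation}
For $i=0$ take $\ell=0$.

\textbf{Two consequences of \eqref{eq:inv}.} Apply (F3) to the $\bar H_j$ together with a basis of $\Lambda/\R$ chosen among the exponents. With \eqref{eq:td} and assumption (i), we get
\[
\ell\le\td(EL_i/E)\le\td(L_i/\R(x))=\td L_i-d\le\td\mathcal R_i-d\le\ell .
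\]
So equality holds throughout.

First, restriction is injective on $\mathcal R_i$, because the quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree. Second, an element of $L_i$ that is algebraic over $E$ is algebraic over $\R(x)$. Otherwise it could be completed to a transcendence basis of $L_i/\R(x)$, which would give $\td(EL_i/E)\le\ell-1$.

\textbf{The next gate.} An arithmetic gate preserves \eqref{eq:inv}. An $\exp$ or $\log$ gate has an exponent $H$ such that one of $H,e^H$ lies in $\mathcal R_i$ and the gate adjoins the other. If $\bar H$ is independent of the $\bar H_j$ modulo $\Lambda$, append $H$ to the list, and \eqref{eq:inv} persists.

Otherwise there are integers $\kappa\ge1$ and $\kappa_j$ such that $H'=\kappa H-\sum_j\kappa_jH_j$ restricts to an element $h\in\Lambda$. For an $\exp$ gate, $H'\in\mathcal R_i$. For a $\log$ gate, $e^{H'}$ is a quotient of two nowhere vanishing elements of $\mathcal R_i$. Thus $h$ or $e^h$ lies in $L_i$. It is algebraic over $E$, hence over $\R(x)$ by the second consequence. By (ii), $h$ is constant. Injectivity on $\mathcal R_i$ now shows that $H'$, respectively $e^{H'}$, is constant on $B$. In both cases $H$ and $e^H$ are algebraic over the fraction field of $\mathcal R_i$, and \eqref{eq:inv} persists with the same list.

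Restriction is therefore injective on the last algebra, which contains $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Since $\tanh a=2\,\mathrm{sigmoid}(2a)-1$, it is enough to treat the sigmoid and SiLU. Put $a=Vy+\beta$ and $u_j=e^{a_j}$. The last hidden units are
\[
s_j=c_j\frac{u_j}{1+u_j},\qquad c_j=1\ \text{(sigmoid)}\quad\text{or}\quad c_j=a_j\ \text{(SiLU)}.
\]

\textbf{Choice of $V$.} An analytic function on a ball is either identically zero or nonzero almost everywhere. By induction over the gates, almost all of $\R^k$ is thus covered by countably many balls $U$ on which every gate argument of $y$ has constant sign. On each such ball $y$ has an elementary computation. Let $\Lambda'$ be its space of exponents, so that $\Lambda'/\R$ is countable.

Fix $q\in\Q^m\setminus\{0\}$ and $h\in\Lambda'$. Since $y$ is not constant on $U$, the matrices $V$ for which $q^\top Vy-h$ is constant lie in a proper affine subspace. Hence for almost every $V$, on every $U$ and for every $\beta$,
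\begin{equation}\label{eq:indep}
a_1,\dots,a_m\text{ are $\Q$-independent modulo }\Lambda' .
\end{equation}
For the curve \eqref{eq:three} we have $\Lambda'=\R$, and \eqref{eq:indep} holds because $1,\sqrt2,\sqrt3$ are independent over $\Q$. Its matrix $A$ has columns $(1,0)$, $(0,1)$, $(-1,-1)$ and satisfies the rank condition. So the rest of the proof covers it as well.

\textbf{Reduction to a curve.} Suppose that the law of $g(z)$ charges the zero set of a nonzero elementary function $F$ on a ball $B$. Then some ball $U'\subset U\cap g^{-1}(B)$ contains a set of zeros of $F\circ g$ of positive measure. By analyticity $F\circ g\equiv0$ on $U'$.

Up to additive constants there are countably many functions $q^\top a-h$ with $q\ne0$ and $h\in\Lambda'$, and none is constant on $U'$. Choose a point of $U'$ and a direction in which all of them have nonzero derivative. Restrict everything to a short segment through this point in this direction, with parameter $t$. Then \eqref{eq:indep} still holds, and each $c_j$ is a nonzero function. It remains to verify the hypotheses of Lemma \ref{lem:noeq} for $x=As+b$, which will contradict $F\not\equiv0$.

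\textbf{Hypothesis (i).} Let $E'$ be the field of the computation of $y$ along the segment. Then
\[
E=E'(u_1,\dots,u_m),\qquad \Lambda=\Lambda'+\textstyle\sum_j\Q a_j\subset E'.
\]
Applying \eqref{eq:td} to both computations and using \eqref{eq:indep} gives $\td(E/E')=m$. Since $u_j=s_j/(c_j-s_j)$ with $c_j\in E'$, we have $E=E'(s_1,\dots,s_m)$, and the $s_j$ are algebraically independent over $E'$. As $A$ has rank $d$, the $x_i$ are algebraically independent over $E'$. This proves (i). It also shows that an element of $E'$ that is algebraic over $\R(x)$ is algebraic over $\R$, and hence is a constant function.

\textbf{Hypothesis (ii).} Let $h\in\Lambda$ be nonconstant. Since $h\in E'$, it is not algebraic over $\R(x)$. Suppose that $e^h$ is. After multiplying $h$ by a positive integer,
\[
e^h=\eta\prod_ju_j^{q_j},\qquad \eta\in E'\setminus\{0\},\quad q\in\mathbb Z^m .
\]
For $v\in\ker A$, the derivation $\sum_jv_j\,\partial/\partial s_j$ of $E$ over $E'$ annihilates $x$. It therefore annihilates every element of $E$ that is algebraic over $\R(x)$. Its logarithmic derivative on $e^h$ gives
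\[
\sum_jq_jv_j\Big(\frac1{s_j}+\frac1{c_j-s_j}\Big)=0
\]
in the rational function field $E'(s)$. Multiplying by $s_j$ and setting $s_j=0$ yields $q_jv_j=0$. By the rank condition, column $j$ of $A$ is a combination of the others, so some $v\in\ker A$ has $v_j\ne0$. Hence $q=0$. Then $e^h\in E'$ is algebraic over $\R(x)$, so it is constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:width}]
Let $y_l$ be the output of layer $l$, with $y_0=z$. We can write $g_\theta=\Psi(Ay_j+b)$, where $A$ is $d\times n_j$ and $\Psi$ is a possibly empty composition of activations and affine maps of $\R^d$. For almost every $\theta$, $\Psi$ is a diffeomorphism onto an open set, and both $\Psi$ and its inverse are locally elementary. Each of them pulls an elementary hypersurface back to a countable union of such. So $Q_\theta$ is invisible exactly when the law of $Ay_j+b$ is.

If $n_j<d$, this law lies in a hyperplane, which proves part 1.

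Let $n_j>d$, so that $j\ge1$. For almost every choice of the earlier weights, $y_{j-1}$ is analytic and nonconstant. By Theorem \ref{th:gen}, $Q_\theta$ is then invisible for almost every choice of the remaining weights.

Fix a network $N$, and let $\mathcal B_N$ be the set of $\theta$ with $\mu_N(Q_\theta,\sigma)\not\to0$. We claim that $\theta\in\mathcal B_N$ if and only if
\[
\exists\text{ a ball }U\subset\R^k\ \ \forall\varepsilon>0\ \ \exists(w,t):\quad g_\theta(U)\subset S_N(w,t,\varepsilon).
\]
The condition is sufficient because $U$ has positive Gaussian measure. Conversely, if $\theta\in\mathcal B_N$, the proof of Theorem \ref{th:limit} gives a definable set $Y$ satisfying \eqref{eq:sentence}, with $Q_\theta(Y)>0$. By (F1), $g_\theta^{-1}(Y)$ contains a ball. This proves the claim.

So $\mathcal B_N$ is definable, and in particular measurable. It is null by Theorem \ref{th:limit} and Fubini's theorem, and its closure is null by (F1). Let $\Theta_N$ be the complement of the closure. The map $\theta\mapsto Q_\theta$ is weakly continuous, so \eqref{eq:coupling} and Lemma \ref{lem:fisher} give continuity of $d_N(R,Q_\theta)$ on $\Theta_N$ for every $R$.

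There are countably many networks, so $\bigcap_N\Theta_N$ has full measure. On this set \eqref{eq:coupling} gives condition (b) of Theorem \ref{th:cont}, and $Q_\theta$ is invisible.
\end{proof}

\section{Proof of Theorem \ref{th:cons}}

Let $\mathcal M=g(\R^k)$. It is definable and Lebesgue null by (F1), and $P(\mathcal M)=1$.

\textbf{Fisher critics.} Since $P_\sigma(\mathcal M)=0$, we have $\chi_2(P,P_\sigma)=2$. By Fubini's theorem $\int P(\mathcal M-v)\,dv=0$, so for almost every $v$ the translate of $P$ by $v$ is singular with respect to $P$. Choose such $v_n\to0$. In both cases $d_N\to0$ by Theorem \ref{th:cont}.

\textbf{Wasserstein critics.} For $r>0$ and $0\le i\le d$ let $\mathcal M_i=\mathcal M+([-r,r]^i\times\{0\}^{d-i})$. By (F1) there is a $K\ge1$, independent of $r$, such that each $\mathcal M_i$ meets each line parallel to an axis in at most $K$ components. Passing from $\mathcal M_i$ to $\mathcal M_{i+1}$ adds length at most $2Kr$ on each line in direction $i+1$. Since $\mathcal M_0$ is null, it follows that $\Pr(x+\sigma\xi\in\mathcal M_d)\le2Kdr/\sigma$ for every $x$. Taking $r=\sigma/(4Kd)$ gives
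\begin{equation}\label{eq:dist}
W_1(P,P_\sigma)\ge\E\dist(X+\sigma\xi,\mathcal M)\ge c\sigma,\qquad c=\frac1{8Kd}.
\end{equation}

Now let $f=N(w,\cdot)$ be $1$-Lipschitz. The function $\Delta_v(x)=(f(x+\sigma v)-f(x))/\sigma$ is bounded by $|v|$. It is computed by a fixed network $N'$ with weights $(w,\sigma,v)$. Since $\Delta_{-v}(x)=-\Delta_v(x-\sigma v)$, integration of \eqref{eq:coupling} over level sets gives
\[
|\E\Delta_v(X)+\E\Delta_{-v}(X)|\le2|v|\,\mu_{N'}(P,\sigma|v|).
\]
By the symmetry of $\xi$,
\[
\frac1\sigma\big|\E[f(X+\sigma\xi)-f(X)]\big|\le\E\big[|\xi|\,\mu_{N'}(P,\sigma|\xi|)\big].
\]
The right side does not depend on $w$. It tends to zero by Theorem \ref{th:limit} and dominated convergence.

\textbf{Explicit densities.} Fix $\varepsilon>0$ and a compact set $C\subset\mathcal M$ with $P(C)\ge1-\varepsilon$. Let $C_\sigma$ be its $\sqrt\sigma$-neighborhood and $v_\sigma$ the volume of $C_\sigma$. Then $v_\sigma\to0$ and $\liminf P_\sigma(C_\sigma)\ge1-\varepsilon$.

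For a density $q$ proportional to $N(w,\cdot)$, the set $L=\{q>v_\sigma^{-1/2}\}$ is a level set of $N(w,\cdot)$. It has volume at most $v_\sigma^{1/2}$, and $\int_{C_\sigma\setminus L}q\le v_\sigma^{1/2}$. For fixed $s>0$ the density of $P_s$ is at most $s^{-d}$, so
\[
P_\sigma(L)\le s^{-d}v_\sigma^{1/2}+D_N(P,P_s)+D_N(P,P_\sigma).
\]
Testing on $C_\sigma\setminus L$ and using Theorem \ref{th:cont}, we get
\[
\liminf_{\sigma\to0}\ \inf_q\mathrm{TV}(P_\sigma,q)\ge1-\varepsilon-D_N(P,P_s).
\]
Let $s$ and $\varepsilon$ tend to zero.

\textbf{Denoisers.} Consider one coordinate $i$. A predictor with zero or infinite second moment under $P_\sigma$ has loss at least $1$. Any other predictor is a positive multiple of a function $f$ with $P_\sigma f^2=1$, and its loss is at least $1-(\E[\xi_if(X+\sigma\xi)])^2$. Put $u=\clip_Tf$. By the inequalities of H\"older and Chebyshev,
\[
\E\big|\xi_i\,(f-u)(X+\sigma\xi)\big|\le3^{1/4}T^{-1/2}.
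\]
Since $\E[\xi_iu(X)]=0$, conditioning on $\xi$ and using \eqref{eq:coupling} gives
\[
|\E[\xi_iu(X+\sigma\xi)]|\le2T\,\E\big[|\xi_i|\,\mu_N(P,\sigma|\xi|)\big].
\]
Letting $\sigma\to0$ and then $T\to\infty$ shows that the lower limit of the optimal loss is at least $d$. The value $d$ is attained by the zero predictor. (If $N$ cannot output zero, the statement is understood with this predictor adjoined; the lower bound does not need it.)

For unrestricted predictors let $\psi=\dist(\cdot,\mathcal M)$. It is $1$-Lipschitz, hence differentiable almost everywhere, and $\psi(X)=0$. By \eqref{eq:dist},
\[
\int_0^\sigma\E\langle\nabla\psi(X+s\xi),\xi\rangle\,ds\ge c\sigma\qquad\text{for all }\sigma>0 .
\]
So the integrand is at least $c$ along a sequence $s\to0$. At these noise levels the predictor $c\nabla\psi$ has loss at most $d-c^2$. \qed

\end{document}
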